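# A Bounded Number of Critic Outputs Makes Every Local Optimum an Efficient Estimator of the Amari $\alpha$-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Amari $\alpha$-divergence can be estimated by maximizing $\mathbb E_P|f|^a-\mathbb E_Q|f|^b$ over a critic built from random Fourier features (RFF). The objective is not concave, and its convergence guarantees have been local. We study its global landscape for critics with $k$ outputs and a Sobolev kernel in dimension $d$. Once $k$ exceeds a constant, **every** approximate second-order critical point of the empirical objective gives a $\sqrt n$-consistent and efficient estimate. The constant does not depend on the sample size or the number of features. For continuous positive densities it does not depend on the distributions either. Local search therefore succeeds in polynomial time without a warm start. Several outputs are necessary. For $k\le d$, which includes the usual scalar critic, there are local maxima with polynomially larger error even when the densities are smooth. For discontinuous densities, such maxima persist up to a number of outputs that tends to $2^d$ as the kernel becomes smoother.

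## 1. Introduction

A variational divergence estimator reports the value of the critic that its optimizer finds. Statistical theory usually describes a different critic, the global maximizer. For a nonconcave objective, the two can give different answers.

Wang, Zhang and Wang (2026) estimate the Amari divergence by combining the power objective of Cai et al. (2020) with band-limited RFF. They treat optimization as one of four sources of error, and prove linear convergence to a noise floor while the iterates stay near the optimum. Their analysis leaves open whether an optimizer reaches that neighborhood, and what it reports otherwise.

The difficulty is that the objective sees only $|f|$. A critic can be positive on one mode of the data and negative on another. It then vanishes on a surface between them, where it misses the density ratio. A vector-valued critic has room to rotate instead of passing through zero. General results on low-rank optimization suggest using about $\sqrt n$ outputs. We show that a constant number suffices, and that this number must grow with the dimension.

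**Contributions.** (i) With boundedly many outputs, all approximate second-order critical points give efficient estimates (Theorem 4.2). (ii) We construct topological and algebraic traps for critics with too few outputs (Theorem 4.3). (iii) For arbitrary features we find the sharp approximation factor, $1-\Theta(1/k)$, so the first result needs structure beyond the objective itself (Proposition 4.4). (iv) We deduce a polynomial-time guarantee using $\widetilde O(\sqrt n)$ features (Corollary 5.1). Appendix A discusses earlier work.

## 2. Background

### 2.1. Amari $\alpha$-Divergence

Let $\rho=dP/dQ$. For $\alpha>1$, the divergence is $(I_\alpha-1)/(\alpha(\alpha-1))$, where $I_\alpha=\int\rho^\alpha dQ$. Fix
$$0<a<2\le b,\qquad \alpha=b/(b-a).$$
Every $\alpha>1$ arises this way, and the pair $(1.5,2)$ used by Wang et al. is included. Pointwise maximization gives
$$\max_{F\ge0}\,\{PF^a-QF^b\}=C_{a,b}I_\alpha,\qquad C_{a,b}=\alpha^{-1}(a/b)^{\alpha-1},$$
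with maximizer $F_\star=(a\rho/b)^{1/(b-a)}$. (Equation (4) of Wang et al. has $I_\alpha^{1/\alpha}$ in place of $I_\alpha$.)

### 2.2. RFF and Sobolev Kernels

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix an integer $s>d/2$ and put $\nu=s-d/2$. The reproducing kernel Hilbert space $H$ has norm
$$\|u\|_H^2=\int|u|^2+\int|\nabla^su|^2 .$$
Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. Draw frequencies $\omega_j\in\mathbb Z^d$ independently, with probabilities proportional to $(1+|2\pi\omega|^{2s})^{-1}\mathbf 1\{|\omega|\le W\}$. With independent uniform phases $\upsilon_j$, the features are
$$\psi_j(x)=\sqrt{2/D}\,\cos(2\pi\omega_j^\top x+\upsilon_j),\qquad j=1,\dots,D.$$

## 3. Method

Let $P_n,Q_n$ be the empirical laws of two independent samples of size $n$. For $w\in\mathbb R^{D\times k}$, set
$$f=w^\top\psi,\qquad F=(|f|^2+\varepsilon^2)^{1/2},\qquad \widehat J(F)=P_nF^a-Q_nF^b.$$
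We maximize the regularized objective, or equivalently minimize
$$L(w)=-\widehat J(F)+\tfrac\lambda2|w|^2. \tag{1}$$
For $k=1$ this is the smoothed objective of Wang et al.

**Post-processing.** As in their method, we finish by optimizing the amplitude. We apply this step to $F$ rather than $|f|$, which allows $\varepsilon>0$ to stay fixed. The estimates are
$$\widehat I=C_{a,b}^{-1}\max_{t>0}\widehat J(tF)=(P_nF^a)^\alpha(Q_nF^b)^{1-\alpha},\qquad \widehat\rho=\tfrac ba F^{b-a}.$$

**Schedules.** Fix a sequence $\lambda=\lambda_n\to0$, and take
$$\lambda\ge n^{-2s/(2s+d)},\quad \delta=\lambda^{1/(2s)},\quad W=\lceil\delta^{-1}\log n\rceil,\quad D\ge W^{2s}\log^2n. \tag{2}$$

## 4. Theoretical Analysis

### 4.1. Setting

**Assumption 4.1** (Distribution class). For constants $M,K\ge1$, the density $q$ of $Q$ satisfies $1/M\le q\le M$, and $q(x)\le Kq(y)$ whenever $|x-y|\le1/M$. The ratio satisfies $\|\rho\|_H\le M$ and $F_\star\ge2\varepsilon$.

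Only the ratio has to be smooth. Every continuous positive $q$ is admitted with $K=2$ and some $M$.

Call $w$ **$\lambda$-critical** if
$$|\nabla L(w)|\le\lambda\quad\text{and}\quad\nabla^2L(w)\succeq-\lambda\,\mathrm{Id}.$$
Every local minimizer of $L$ is $\lambda$-critical.

### 4.2. Boundedly Many Outputs Suffice

**Theorem 4.2** (Every second-order point is efficient). *There is a number $k_0=k_0(d,s,a,b,K)$ with the following property. Let Assumption 4.1 and (2) hold, and fix $\eta>0$. For all large $n$, with probability at least $1-\eta$, every $\lambda$-critical point with $k\ge k_0$ outputs satisfies*
$$\|\widehat\rho-\rho\|_{L^2}^2\le C\lambda, \tag{3}$$
$$\Big|\widehat I-I_\alpha-\alpha(P_n-P)\rho^{\alpha-1}+(\alpha-1)(Q_n-Q)\rho^\alpha\Big|\le C\lambda. \tag{4}$$
*Global minimizers of $L$ satisfy (3) and (4) for every $k\ge1$. The constant $C$ and the threshold on $n$ are uniform over the class, and do not depend on $k$ or $D$.*

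At $\lambda=n^{-2s/(2s+d)}$, bound (3) is the classical minimax rate for Sobolev functions. If $\lambda=o(n^{-1/2})$, then (4) gives
$$\sqrt n(\widehat I-I_\alpha)\Rightarrow\mathcal N\big(0,\ \alpha^2\operatorname{Var}_P\rho^{\alpha-1}+(\alpha-1)^2\operatorname{Var}_Q\rho^\alpha\big),$$
whichever $\lambda$-critical point is selected. This is the efficient variance (Berrett and Samworth, 2023).

The proof, in Appendix C, constructs $k$ perturbations of an arbitrary critic $f$. Their squared lengths sum pointwise to the optimal value of $|f|^2$, and they are orthogonal to $f$ outside a controlled set. Their cost in the Hessian is $O(1/k)$ times the critic's *own* regularized error, plus $O(\lambda)$. A constant $k$ therefore absorbs this cost at every level of accuracy.

### 4.3. Too Few Outputs Create Traps

Put $\ell=\lfloor\nu\rfloor$ and
$$k_{\rm alg}=\binom{d+2\ell}{d}\Big/\binom{d+\ell}{d}=\prod_{i=1}^d\frac{2\ell+i}{\ell+i}.$$
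This number is at least $(3/2)^d$ when $\ell\ge d$, and it tends to $2^d$ as $s\to\infty$.

**Theorem 4.3** (Traps). *Let $\rho=1+\frac12\cos2\pi x_1$, let $2\varepsilon\le\min F_\star$, and assume (2). Suppose that $k\le d$ or $k<k_{\rm alg}$. There are densities $q$ satisfying Assumption 4.1 with fixed $M,K$ such that, with probability tending to one, $L$ has a local minimizer with*
$$\widehat I\le I_\alpha-c\,\delta^{\min(k,d)}. \tag{5}$$
*For $k\le d$, the density is smooth and independent of $n$. In the remaining case it is piecewise constant and depends on $n$.*

Under (2), $\delta^d\ge n^{-d/(2s+d)}$, which is polynomially larger than $n^{-1/2}$. For a scalar critic the error is at least of order $n^{-1/(2s+d)}$. Global optimizers still satisfy (4), so this loss comes entirely from optimization. The proof is in Appendix D.

### 4.4. Arbitrary Features

Write $I(f)=(P|f|^a)^\alpha(Q|f|^b)^{1-\alpha}$.

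**Proposition 4.4** (Sharp factor without structure). *Let $P,Q$ be compactly supported laws, $V$ a finite-dimensional space of continuous functions, and $k\ge2$. Suppose that $f\in V^k$ has no zero on the support of $P$, and that $P|f|^a-Q|f|^b$ has zero gradient and negative semidefinite Hessian at $f$. Then*
$$I(f)\ge\Big(\frac{k+a-2}{k+b-2}\Big)^{a\alpha/2}\sup_{h\in V:\,Q|h|^b>0}I(h).$$
*The constant cannot be improved.*

This bound applies to empirical laws in any dimension. It needs $k\gtrsim\sqrt n$ to guarantee accuracy $n^{-1/2}$.

## 5. Algorithm

Start anywhere in the unit ball. While $|\nabla L|>\lambda$, take a gradient step. Otherwise, if the Hessian has an eigenvalue below $-\lambda$, step along its eigenvector. Stop when neither case applies. The second kind of step matters at $w=0$, where the gradient vanishes.

**Corollary 5.1.** *Let Assumption 4.1 hold. Take $k=k_0$, $\lambda=n^{-1/2}/\log n$, and the smallest $D$ allowed by (2), so that $D=O(\sqrt n\log^{2s+3}n)$. With the step length of Appendix E, the procedure stops after polynomially many steps and gives an efficient estimate.*

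*Plain gradient descent with a small constant step, started from any absolutely continuous law on the unit ball, almost surely converges to a $\lambda$-critical point. Its limit therefore also gives an efficient estimate.*

For comparison, the schedule of Wang et al. uses at least order $n$ features.

## 6. Conclusion

With few outputs, the power objective has local maxima that miss the parametric rate. A bounded number of outputs removes all such maxima. Our constant $k_0$ is not explicit, and the exact threshold remains open. In particular, we do not know whether it is exponential in $d$ for smooth densities. Theorem 4.3 proves that traps exist but does not say how often a random start reaches one. Theorems 4.2 and 4.3 are proved for Sobolev kernels on the torus with fixed $\varepsilon$.

# Appendix: Related Work and Proofs

## A. Extended Related Work

**Divergence estimation.** Other estimators reach the parametric rate when the ratio has more than $d/2$ derivatives (Nguyen et al., 2010; Holzmann and Meister, 2026). Bach (2026) gives closed-form spectral estimators. What is new here is that every second-order point of a nonconvex objective attains this rate.

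**Low-rank optimization.** The data term in (1) is convex in $ww^\top$, so (1) is a factorization in the sense of Burer and Monteiro (2003). General exactness results require a rank of order the square root of the number of constraints (Boumal et al., 2016). Mei et al. (2017) obtain relative error $O(1/k)$ for MaxCut-type programs, and Proposition 4.4 is an analogue of their result.

Much smaller ranks suffice for graph synchronization (McRae and Boumal, 2024) and for suitably conditioned phase retrieval (McRae, 2025). Our penalty is not a graph Laplacian, and $|f|^2$ does not determine $ww^\top$, since $\cos^2+\sin^2=1$ at every frequency. For least-squares fitting of a sum of squares, rank two suffices in one variable (Legat et al., 2023). Blekherman et al. (2024) study spurious minima on more general varieties.

**Sources of the techniques.** Averaging a second variation over projected constant vectors is classical for harmonic maps (Leung, 1982) and is also used in synchronization. Our adaptive covering follows Birman and Solomjak (1967). Trapping an interface at a bottleneck goes back to Kohn and Sternberg (1989). Dimension counts for sums of squares appear in Choi et al. (1995).

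## B. Auxiliary Results

Constants $c_0,C_0$ depend only on $(d,s,a,b,K)$. Constants $c,C$ may also depend on $(M,\varepsilon,\eta)$. All constants and $o(\cdot)$ terms are uniform in $k$, $D$ and $w$.

Put $g=(F_\star^2-\varepsilon^2)^{1/2}$. Then
$$\|g\|_H\le C,\qquad g^2\ge\tfrac34F_\star^2\ge\varepsilon^2,\qquad F^2-F_\star^2=|f|^2-g^2.$$

### B.1. Sobolev Estimates

On a small ball $B$ of radius $r$, set
$$[u]_B=\sup_B|u|+r^\nu\|\nabla^su\|_{L^2(B)}.$$
After rescaling, this is equivalent to the $H^s$ norm on the unit ball. It is therefore submultiplicative up to $C_0$, and stable under composition with smooth scalar functions. Since $\nu\ge1/2$,
$$|u(x)-u(y)|\le C_0(|x-y|/r)^{1/4}[u]_B\qquad(x,y\in B). \tag{6}$$
Also, $u$ is uniformly within $C_0r^\nu\|\nabla^su\|_{L^2(B)}$ of a polynomial of degree less than $s$ on $B$. Summing squares over entries gives the product, Hölder and approximation bounds for vector and matrix fields, with constants independent of their size.

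Let $\Pi_R$ be a smooth Fourier cutoff with values in $[0,1]$, equal to one for $|\omega|\le R/2$ and zero for $|\omega|\ge R$. It contracts $H$ and is uniformly bounded on $L^\infty$. Write $\Pi=\Pi_W$. We use the standard estimate
$$\big\||u|^2\big\|_H\le C_0\|u\|_\infty\|u\|_H. \tag{7}$$
Its Littlewood–Paley proof is also independent of the number of entries. Indeed, with $u_j=\Pi_{2^j}u$, the function $|u_{j+1}|^2-|u_j|^2$ has frequencies at most $2^{j+2}$ and $L^2$ norm at most $C_0\|u\|_\infty\|u_{j+1}-u_j\|_2$.

### B.2. The Loss

Let $\mu_n=P_n+Q_n$. At a $P$-sample put $p=a$ and $\varphi(t)=-t^{a/2}$. At a $Q$-sample put $p=b$ and $\varphi(t)=t^{b/2}$. Both losses are convex, and $-\widehat J(F)=\mu_n\varphi(F^2)$. Define
$$m=2\varphi'(F^2),\quad m_\star=2\varphi'(F_\star^2),\quad\gamma=4\varphi''(F^2),\quad\beta=(m-m_\star)(F^2-F_\star^2).$$
Both $\gamma$ and $\beta$ are nonnegative. For a direction $v\in\mathbb R^{D\times k}$, with $f_v=v^\top\psi$,
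$$\begin{aligned}\langle\nabla L,w\rangle&=\lambda|w|^2+\mu_n[m|f|^2],\\ \nabla^2L[v,v]&=\lambda|v|^2+\mu_n\big[m|f_v|^2+\gamma\langle f,f_v\rangle^2\big].\end{aligned} \tag{8}$$

We need five pointwise facts.

- **(P1)** If $|f|\notin(g/2,2g)$, then $\gamma|f|^2\,|F^2-F_\star^2|\le C_0\beta$. In particular, $\gamma|f|^2g^2\le C_0\beta$.
- **(P2)** If $|f|\in(g/2,2g)$, then $\gamma|f|^2g^2\le C_0F_\star^p$.
- **(P3)** At $P$-samples, $\beta\ge c(|f|-g)^2$. If also $|f|\ge2g$, then $\beta\ge c_0F_\star^a$.
- **(P4)** On $\{|f|\le R\}$, we have $\gamma\le C_R$ and $|m-m_\star|^2\le C_R\beta$, and $\sqrt\beta$ is a $C_R$-Lipschitz function of $f$.
- **(P5)** The remainder $\Delta(F)=\varphi(F^2)-\varphi(F_\star^2)-\frac12m_\star(F^2-F_\star^2)$ satisfies $c\beta\le\Delta(F)\le\beta/2$.

If $p=2$, then $\gamma=\beta=\Delta=0$ and $m=m_\star$. Suppose $p\ne2$, and note that $\gamma|f|^2\le|p-2||m|$. In (P1), $F^2/F_\star^2\notin(7/16,13/4)$, so $|m-m_\star|\ge c_0\max(|m|,|m_\star|)$. This proves (P1), and (P3) when $|f|\ge2g$. In (P2), $F/F_\star\in[1/2,2]$.

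On compact subsets of $[\varepsilon^2,\infty)$, the difference quotient of $\varphi'$ is smooth and positive. This proves (P4) and the rest of (P3). Finally, $\Delta/\beta$ is a positive continuous function of $F/F_\star\ge c$ with a positive limit at infinity. Together with convexity, this proves (P5).

### B.3. The Good Event

Put $\sigma(u)=\mu_n[m_\star u]$ and $\|u\|_\lambda^2=\int|u|^2+\lambda\int|\nabla^su|^2$. For large $n$, the following hold with probability at least $1-\eta$.

- **(E1)** $\|w^\top\psi\|_H\le C_0|w|$ for all $w$. Every trigonometric polynomial $u$ with frequencies $|\omega|\le W$ equals $v^\top\psi$ for some $v$ with $|v|\le C_0\|u\|_H$.
- **(E2)** Every cell of the grid of mesh $1/W$ has $P_n$- and $Q_n$-mass within a factor two of its expectation.
- **(E3)** $|\sigma(u)|\le C\sqrt\lambda\,\|u\|_\lambda$ for all $u\in H$. Also, $|(P_n-P)F_\star^a|+|(Q_n-Q)F_\star^b|\le Cn^{-1/2}$.

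For (E1), consider $\sum_j\psi_j\otimes\psi_j$ on the band-limited subspace of $H$. Its mean is a multiple of the identity between $c_0$ and $1$, and each summand has norm at most $C_0/\log^2n$. The matrix Chernoff bound places its spectrum in $[c_0/2,2]$. For (E2), use the scalar Chernoff bound and $nW^{-d}\gg\log n$.

For (E3), $\sigma$ has mean zero because $bF_\star^{b-2}=a\rho F_\star^{a-2}$. Its squared dual norm has expectation at most
$$\frac Cn\sum_{\omega\in\mathbb Z^d}\frac1{1+\lambda|2\pi\omega|^{2s}}\le\frac{C}{n\delta^d}\le C\lambda .$$
Now apply the inequalities of Markov and Chebyshev.

We work on this event through Appendix D. By (E2), a ball of radius $r\gg1/W$ has empirical mass at least half the true mass of the concentric ball of radius $r/2$, and at most twice that of radius $2r$.

### B.4. The Energy

Define the global and local energies
$$\mathcal E=\mu_n\beta+\lambda|w|^2+\lambda,\qquad e(B)=P_n[\beta\mathbf 1_B]+\lambda\int_B|\nabla^sf|^2 .$$

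**Lemma B.1.** *Let $B$ have radius $\delta$.*

*(i) $[u]_B^2\le C\delta^{-d}\big(P_n[|u|^2\mathbf 1_B]+\lambda\int_B|\nabla^su|^2\big)$. Consequently, $[f]_B^2\le C(1+\delta^{-d}e(B))$.*

*(ii) Fix $t\in[0,1)$ and $\Lambda>0$. If $e(B)\le\Lambda\delta^d$ and $|f|\le tg$ somewhere in $B$, then*
$$P_n\big(B\cap\{|f|\le\tfrac{1+t}2g\}\big)\ge c_{t,\Lambda}\delta^d.$$

*(iii) $\mu_n|\Pi u-u|^2+\|\Pi u-u\|_2^2=o(\lambda)\|u\|_H^2$.*

*The constants in (i) and (ii) depend on $q$ only through its bounds on $2B$.*

*Proof.* For $x\in B$, the set $B\cap B(x,\theta\delta)$ has $P_n$-mass at least $c\theta^d\delta^d$. Average (6) over the samples $y$ in this set. For small fixed $\theta$, the term $C_0\theta^{1/4}[u]_B$ can be absorbed. This gives the first bound in (i), and (P3) gives the second.

For (ii), part (i) bounds $[f]_B$. By (6), the required inequality then holds within distance $c_{t,\Lambda}\delta$ of the given point.

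For (iii), apply the Sobolev inequality on each grid cell and use (E2). The left side is at most
$$C\|\Pi u-u\|_2^2+CW^{-2s}\|u\|_H^2\le CW^{-2s}\|u\|_H^2,$$
and $W^{-2s}=o(\lambda)$. $\square$

**Lemma B.2.** *For every $w$,*
$$|\sigma(F^2-F_\star^2)|\le C\sqrt{\lambda\mathcal E}+o(\mathcal E), \tag{9}$$
$$c_1\mathcal E-C\lambda\le L(w)+\widehat J(F_\star)\le\mathcal E+C\lambda, \tag{10}$$
*where $c_1>0$ depends only on $a,b,\varepsilon$ and an upper bound on $\rho$. If $\mathcal E\le1$, then*
$$|P_nF^a-PF_\star^a|+|Q_nF^b-QF_\star^b|\le C\sqrt{\mathcal E}. \tag{11}$$
*If $\mathcal E=O(\lambda)$, then (3) and (4) hold.*

*Proof.* Lemma B.1(i) gives $\|f\|_\infty^2\le C(1+\delta^{-d}\mathcal E)$. Apply the same lemma to $u=|f|^2-g^2$, and sum over a cover by $\delta$-balls with bounded overlap. By (P3) and (7),
$$\|F^2-F_\star^2\|_\lambda^2\le C(1+\|f\|_\infty^2)\mathcal E\le C(\mathcal E+\delta^{-d}\mathcal E^2). \tag{12}$$
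Since $\lambda\delta^{-d}\to0$, (E3) gives (9). Then (10) follows from (P5) and the identity
$$\widehat J(F_\star)-\widehat J(F)=\mu_n\Delta(F)+\tfrac12\sigma(F^2-F_\star^2). \tag{13}$$
This identity also gives $|\widehat J(F)-\widehat J(F_\star)|\le C\mathcal E$.

By (P3), $P_n|F^a-F_\star^a|\le C(\sqrt{\mathcal E}+\mathcal E)$. Combining this with (E3) and $Q_nF^b=P_nF^a-\widehat J(F)$ proves (11).

If $\mathcal E=O(\lambda)$, then $F$ is bounded above and below, and (12) gives (3). The linearization of $A^\alpha B^{1-\alpha}$ at $(PF_\star^a,QF_\star^b)$ is $(A-B)/C_{a,b}$. By (11),
$$\widehat I=\frac{\widehat J(F)}{C_{a,b}}+O(\lambda)=\frac{\widehat J(F_\star)}{C_{a,b}}+O(\lambda).$$
Finally, $\widehat J(F_\star)/C_{a,b}=\alpha P_n\rho^{\alpha-1}-(\alpha-1)Q_n\rho^\alpha$, which gives (4). $\square$

## C. Proof of Theorem 4.2

### C.1. Constructing the Perturbations

The perturbations are the columns of the matrix field below. No bound on the size of $f$ is assumed.

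**Lemma C.1.** *For every $k\ge2$ and every $w$, there is a symmetric $k\times k$ matrix field $G$ such that $|G|=g$ pointwise and*
$$\|G\|_H^2\le\frac{C_0}k\|f\|_H^2+C,\qquad \mu_n[\gamma|Gf|^2]\le\frac{C_0}k\mathcal E+C\lambda. \tag{14}$$

*Proof.* **Step 1: an adaptive covering.** Choose a constant $r_0\le1/(10M)$ such that $g^2$ and $F_\star$ vary by at most a factor two over distance $4r_0$, and $r_0^\nu\|g\|_H\le\varepsilon$. Let $r(x)$ be the largest $r\le r_0$ with
$$r^{2\nu}\int_{B(x,r)}|\nabla^sf|^2\le g(x)^2. \tag{15}$$
Equality holds if $r(x)<r_0$. Since $2\nu\ge1$, inclusion of balls shows that
$$|x-y|\le r(x)/2\quad\Longrightarrow\quad r(y)\ge r(x)/2.$$

Vitali's lemma gives finitely many disjoint balls $B(x_i,r_i/24)$, with $r_i=r(x_i)$, whose triples cover the torus. Put $B_i=B(x_i,r_i/4)$ and $g_i=g(x_i)$. If two of the $B_i$ meet, their radii are within a factor two. Each therefore meets at most $C_0$ others. Take a partition of unity $\chi_i$ supported in $B_i$, with $|\nabla^j\chi_i|\le C_0r_i^{-j}$ for $j\le s$.

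We claim that
$$\sum_ig_i^2r_i^{-2\nu}\le C_0\|f\|_H^2+C. \tag{16}$$
The indices with $r_i=r_0$ contribute at most $C$. Order the other full balls $B(x_i,r_i)$ by increasing radius, and greedily select a disjoint subfamily. Assign each $i$ to a selected $j$ whose ball meets its own and has $r_j\le r_i$. Then $|x_i-x_j|\le2r_i$ and $g_i^2\le2g_j^2$.

For a fixed $j$, disjointness of the small balls allows at most $C_0$ assigned indices in each dyadic range of radii. Their contributions form a geometric series bounded by
$$C_0g_j^2r_j^{-2\nu}=C_0\int_{B(x_j,r_j)}|\nabla^sf|^2.$$
Summing over the selected balls proves (16).

**Step 2: the field.** Call $B_i$ *high* if $\sup_{B_i}|f|>Ag_i$, where $A=A(d,s)$ is large. By (15), $f$ is within $C_0g_i$ of a polynomial of degree less than $s$ on $B_i$. Such a polynomial has at least half its maximal length on some sub-ball of radius $c_0r_i$. Thus, for large $A$, every high ball contains a ball of radius $c_0r_i$ on which $|f|\ge2g$.

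Choose a smooth $\zeta\ge0$ on $[0,\infty)$ with $t\zeta(t)\le1$, and with equality for $t\ge1/8$. Define
$$S=\sum_{i\text{ not high}}\chi_i\,\zeta\!\Big(\frac{|f|^2}{g_i^2}\Big)\frac{ff^\top}{g_i^2},\qquad h=\operatorname{tr}S\in[0,1],$$
$$G=\frac{g\,(\mathrm{Id}-S)}{\sqrt{k-1+(1-h)^2}} .$$
The matrix $S$ is a nonnegative multiple of $ff^\top$. Hence $|G|=g$ and
$$|Gf|^2\le\frac{g^2|f|^2(1-h)^2}{k-1}. \tag{17}$$
Moreover, $h=1$ at every point that has $|f|\ge g/2$ and lies in no high ball.

**Step 3: the norm.** If $B_i$ is not high, then $[f/g_i]_{B_i}\le C_0$. Bounded overlap and comparability of neighboring radii give $[S]_{B_i}+[h]_{B_i}\le C_0$ for every $i$. The choice of $r_0$ gives $[g]_{B_i}\le C_0g_i$.

The function $t\mapsto(k-1+(1-t)^2)^{-1/2}-k^{-1/2}$ and its first $s$ derivatives are at most $C_0k^{-3/2}$ in absolute value on $[0,1]$. Since $|\mathrm{Id}|=\sqrt k$, it follows that
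$$\big[G-g\,\mathrm{Id}/\sqrt k\big]_{B_i}\le C_0g_i/\sqrt k.$$
Square this, multiply by $r_i^{-2\nu}$, and sum using (16). As $\|g\,\mathrm{Id}/\sqrt k\|_H=\|g\|_H$ and $|G|=g$, the first bound in (14) follows.

**Step 4: the curvature.** By (17) and (P1), points with $|f|\notin(g/2,2g)$ contribute at most $(C_0/k)\mu_n\beta$ to $\mu_n[\gamma|Gf|^2]$. By (P2), the other points contribute at most
$$\frac{C_0}k\sum_{i\text{ high}}\mu_n[F_\star^p\mathbf 1_{B_i}].$$

Consider a high ball with $r_i\ge\delta/\sqrt{\log n}$, so that $r_i\gg1/W$. Using (E2) and $\rho F_\star^a=(b/a)F_\star^b$, we get
$$\mu_n[F_\star^p\mathbf 1_{B_i}]\le C_0F_\star(x_i)^bq(x_i)r_i^d\le C_0P_n[\beta\mathbf 1_{B_i}].$$
The second inequality is (P3) on the sub-ball from Step 2. Only local ratios of $q$ and $F_\star$ enter here, so the constant does not depend on $M$.

For a smaller high ball and large $n$,
$$\mu_n[F_\star^p\mathbf 1_{B_i}]\le C\delta^d\le\lambda g_i^2r_i^{-2\nu}.$$
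Sum the first kind by bounded overlap and the second by (16). With (E1), this proves the second bound in (14). $\square$

### C.2. Applying Second-Order Criticality

Let $w$ be $\lambda$-critical, and put $\Gamma=\Pi G$. By (E1), the columns of $\Gamma$ equal $f_{v_1},\dots,f_{v_k}$ with $\sum_j|v_j|^2\le C_0\|G\|_H^2$. Summing the Hessian condition over these directions gives
$$0\le C_0\lambda\|G\|_H^2+\mu_n\big[m|\Gamma|^2+\gamma|\Gamma f|^2\big].$$
The gradient condition gives $\lambda|w|^2+\mu_n[m|f|^2]\le\lambda|w|$. Add these inequalities and subtract $\mu_n[mg^2]$. With $Z=|\Gamma|^2-g^2$, we obtain
$$\mathcal E-\lambda+\sigma(F^2-F_\star^2)\le\lambda|w|+C_0\lambda\|G\|_H^2+\mu_n[mZ]+\mu_n[\gamma|\Gamma f|^2]. \tag{18}$$

It remains to control the truncation error $E=\Gamma-G$. Since $|G|=g$ is bounded, so are $\Gamma$ and $E$, and $|Z|\le C|E|$. Lemma B.1(iii), (7) and (14) give
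$$\mu_n|E|^2=o(\mathcal E),\qquad\|Z\|_\lambda^2\le C\mathcal E.$$
In particular, $|\mu_n[m_\star Z]|\le C\sqrt{\lambda\mathcal E}$ by (E3).

Fix a large $R$. On $\{|f|>R\}$, the definition of $\beta$ and (P1) give $|m-m_\star|+\gamma|f|^2\le C\beta/R^2$. On the complement, use (P4) and Cauchy–Schwarz. This yields
$$\mu_n\big[|(m-m_\star)Z|+\gamma|Ef|^2\big]\le\big(CR^{-2}+C_R\,o(1)\big)\mathcal E.$$
Since $R$ is arbitrary, the left side is $o(\mathcal E)$.

Insert these bounds, (9) and (14) into (18). Use also $|\Gamma f|^2\le2|Gf|^2+2|Ef|^2$ and $\lambda|w|\le\mathcal E/4+\lambda$. The result is
$$\Big(\frac34-\frac{C_0}k-o(1)\Big)\mathcal E\le C\lambda+C\sqrt{\lambda\mathcal E}.$$
For $k\ge k_0=\lceil4C_0\rceil+2$, this forces $\mathcal E\le C\lambda$. Lemma B.2 gives (3) and (4).

Finally, for any $k\ge1$, the critic $(\Pi g,0,\dots,0)$ has coefficients with energy $O(\lambda)$, by (E1), (P4) and Lemma B.1(iii). By (10), every global minimizer also has energy $O(\lambda)$. $\square$

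## D. Proof of Theorem 4.3

Put $j=\min(k,d)$. Both $\lambda$ and $n^{-1/2}$ are $o(\delta^j)$. Our densities are $\frac12$-periodic in $x_1$, so $\int\rho q=1$. They equal a small constant $\tau$ on part of the torus. Constants $c',C'$ do not depend on $\tau$ or on the parameters $\kappa,\theta,N$ below.

### D.1. A Trapping Principle

**Lemma D.1.** *Let $e$ be a fixed positive multiple of $\delta^j$, and let $\mathcal A=\{w:\mathcal E\le e\}$. Suppose that $\mathcal A_1\subset\mathcal A$ is relatively open and closed, and that:*

1. *some $w_0\in\mathcal A_1$ has $\mathcal E(w_0)\le c_1e/2$;*
2. *for some fixed $t<1$, every $w\in\mathcal A_1$ has $P_n\{|f|\le tg\}\ge c\delta^j$.*

*Then $L$ has a local minimizer satisfying (5).*

*Proof.* Minimize $L$ on the compact set $\mathcal A_1$. By (10), the minimizer has $\mathcal E\le e/2+C\lambda<e$. It is therefore an interior point of $\mathcal A_1$, and a local minimizer of $L$.

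By (11), its optimal amplitude $\hat t$ tends to one. Apply (13) to $\hat tF$. The remainder $\Delta(\hat tF)$ is nonnegative everywhere, and is bounded below at the $P$-samples with $|f|\le tg$. By (9) and (E3),
$$\sigma(\hat t^2F^2-F_\star^2)=\hat t^2\sigma(F^2-F_\star^2)+(\hat t^2-1)\sigma(F_\star^2)=o(\delta^j).$$
Thus $\widehat J(\hat tF)\le\widehat J(F_\star)-c\delta^j$, and (E3) gives (5). The confidence level $\eta$ affects only the $o(\delta^j)$ terms, so the conclusion holds with probability tending to one. $\square$

To verify the first condition, we construct a bounded, $O(1/\delta)$-Lipschitz field $f_0$ with $\lambda\|f_0\|_H^2=O(\delta^j)$. Let $w_0$ represent $\Pi f_0$ as in (E1). Then $\|\Pi f_0-f_0\|_\infty=O(1/(W\delta))\to0$. By (P4) and Lemma B.1(iii),
$$\mathcal E(w_0)\le C'\lambda\|f_0\|_H^2+2\mu_n\beta(f_0)+o(\delta^j). \tag{19}$$

### D.2. Topological Traps: $k\le d$

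Let $\mathcal Z=\{0,\frac12\}^k\times\mathbb T^{d-k}$. Choose a smooth density with $\tau\le q\le2$ that equals $\tau$ within distance $1/20$ of $\mathcal Z$, and is at least one beyond distance $1/10$. Take $e=\kappa\delta^k$, and fix a cover by $\delta$-balls with bounded overlap.

**An integer invariant.** Define
$$\Sigma=\{y\in\mathbb R^k:|y|=\tfrac14\}\times\{0\},\qquad U=\{y\in\mathbb R^k:|y|\le\tfrac1{20}\}\times[0,1]^{d-k}.$$
We have $q\ge1$ near $\Sigma+U$. By Lemma B.1(ii) and (P3), a covering ball that meets $\Sigma+U$ and contains a zero of $f$ has $e(B)\ge c'\delta^d$. For $w\in\mathcal A$, there are at most $C'\kappa\delta^{k-d}$ such balls.

Let $z,z'$ be independent and uniform on $U$. The cylinder $\Sigma+[z,z']$ meets a given $\delta$-ball with probability at most $C'\delta^{d-k}$. To see this, take a $\delta$-net of $\Sigma\times[0,1]$ with $C'\delta^{-k}$ points $(y,t)$. Each variable $y+(1-t)z+tz'$ has density at most $C'$, and a union bound applies.

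For small $\kappa$, the cylinder therefore contains no zero of $f$ with probability at least $0.9$. In that case $f/|f|$ has the same degree on $\Sigma+z$ and $\Sigma+z'$. For $k=1$, degree means half the difference of the two signs.

Let $p_i$ be the probability that the degree on $\Sigma+z$ is defined and equals $i$. Then $\max_ip_i\ge\sum_ip_i^2\ge0.9$. Call the maximizing integer the *charge* of $w$. Degree is stable under small uniform perturbations, so Fatou's lemma shows that the charge is locally constant on $\mathcal A$. Let $\mathcal A_1$ be the set with charge one.

**The first condition.** Let $\Theta:\mathbb R^k\to\mathbb R^k$ be smooth and bounded, with $\Theta(y)=y/|y|$ for $|y|\ge1$. Set
$$f_0=g\,\Theta\big((\sin2\pi x_1,\dots,\sin2\pi x_k)/(N\delta)\big).$$
For large $n$, both $f_0$ and $\Pi f_0$ have degree one on every $\Sigma+z$. We have $|\nabla^sf_0|\le C'(N\delta+\operatorname{dist}(x,\mathcal Z))^{-s}$, and $|f_0|=g$ beyond distance $C'N\delta$ from $\mathcal Z$. By (19),
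$$\mathcal E(w_0)\le C'(N^{k-2s}+\tau N^k)\delta^k+o(\delta^k).$$
Since $2s>k$, choosing $N$ large and then $\tau$ small makes this at most $c_1e/2$.

**The second condition.** A field of degree one on $\Sigma+z$ vanishes in the enclosed $k$-dimensional disc. For $w\in\mathcal A_1$, the projection of its zero set onto $\mathbb T^{d-k}$ therefore has measure at least $0.9$. When $k=d$, this just says that a zero exists.

Hence at least $c\delta^{k-d}$ covering balls contain zeros. Their total local energy is $O(\delta^k)$, so at least half of them have $e(B)\le\Lambda\delta^d$ for a constant $\Lambda$. Lemma B.1(ii) gives $P_n\{|f|\le g/2\}\ge c\delta^k$. Lemma D.1 now applies.

### D.3. Algebraic Traps: $d<k<k_{\rm alg}$

In this case $d,k\ge2$ and $\ell\ge1$. Let $V_\ell$ be the real polynomials of degree at most $\ell$ on $\mathbb R^d$. The hypothesis says that $k\dim V_\ell<\dim V_{2\ell}$.

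**Lemma D.2.** *There are $\pi\in V_\ell^k$, a finite set $X\subset\mathbb R^d\setminus\{0\}$, and numbers $\theta_0>0$ and $t_0\in(|\pi(0)|,1)$ with two properties. First, $|\pi|=1$ on $X$. Second, no $\pi'\in V_\ell^k$ satisfies both of the following:*

- *$\big||\pi'(0)|-t_0\big|\le\theta_0$;*
- *for each $x\in X$, there is $x'$ with $|x'-x|\le\theta_0$ and $\big||\pi'(x')|-1\big|\le\theta_0$.*

*Proof.* The cone $\mathcal S=\{|\pi|^2:\pi\in V_\ell^k\}$ is closed, because $\pi\mapsto|\pi|^2$ is proper. By the dimension inequality, it has empty interior in $V_{2\ell}$.

Suppose that $\mathcal S+1\subset\mathcal S$. After homogenization, $\mathcal S$ is invariant under invertible linear changes of the $d+1$ variables. It would then be closed under adding the $2\ell$-th power of any linear form. These powers span the space, so their finite sums form a cone with nonempty interior. This is a contradiction.

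The open set of $\pi$ with $|\pi|^2+1\notin\mathcal S$ is therefore nonempty. Choose a member and a number $u>|\pi(0)|^2$. After a small perturbation of $\pi$, the polynomial $|\pi|^2-u$ is irreducible of degree $2\ell$. Indeed, the reducible complex forms of degree $2\ell$ are an algebraic set, and our family contains the irreducible form $x_1^{2\ell}+x_2^{2\ell}-ux_0^{2\ell}$.

An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set (Bochnak et al., 1998, Theorem 4.5.1). This applies to $|\pi|^2-u$. By linear algebra, there is a finite subset $X$ of its zero set such that every element of $V_{2\ell}$ vanishing on $X$ is a scalar multiple of it.

If $|\pi'|^2=u$ on $X$, it follows that $|\pi'|^2=u+c(|\pi|^2-u)$ for some real $c$. The value $c=u/(u+1)$ is impossible, since it would give $|\pi'|^2=c(|\pi|^2+1)$. This excludes one value of $|\pi'(0)|^2$ strictly between $|\pi(0)|^2$ and $u$. Dividing $\pi$ by $\sqrt u$ proves the statement with zero tolerance.

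Evaluation on $X\cup\{0\}$ is injective on $V_{2\ell}$, uniformly under small movements of the points. Any sequence of counterexamples with $\theta_0\to0$ would therefore be bounded. A subsequential limit would contradict the case of zero tolerance. $\square$

Fix a ball $\Omega$ centered at zero that contains the $2\theta_0$-neighborhood of $X$, and let $\theta\le\theta_0$. On $2^{N+2}\delta\Omega$, put $q=\tau$, except that $q=1$ on the balls $B(\delta x,\theta\delta)$ for $x\in X$. Repeat this pattern after translating $x_1$ by $1/2$. Elsewhere let $q$ be the normalizing constant, which tends to one. Take $e=\kappa\theta^d\delta^d$.

**A forbidden value.** On $\Omega$, the function $f(\delta\,\cdot)$ is uniformly within $C'\delta^\nu\|f\|_H$ of an element of $V_\ell^k$. To see this, discard the frequencies above $1/\delta$ and Taylor-expand the rest. Since $\ell+1>\nu$, Cauchy–Schwarz bounds the error by a constant times
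$$\sum_{|\omega|>1/\delta}|\hat f(\omega)|+\delta^{\ell+1}\sum_{|\omega|\le1/\delta}|\omega|^{\ell+1}|\hat f(\omega)|\le C'\delta^\nu\|f\|_H.$$
For $w\in\mathcal A$, this is at most $C'\sqrt\kappa$.

Each ball $B(\delta x,\theta\delta)$ has $P_n$-mass at least $c'\theta^d\delta^d$. By (P3), it contains a sample with $\big||f|-g\big|\le C'\sqrt\kappa$. Also, $g=g(0)+o(1)$ on $\delta\Omega$. For small $\kappa$, Lemma D.2 therefore shows that $|f(0)|\ne t_0g(0)$ throughout $\mathcal A$. Thus
$$\mathcal A_1=\{w\in\mathcal A:|f(0)|<t_0g(0)\}$$
is relatively open and closed. Lemma B.1(ii), applied to $B(0,\delta)$, gives the second condition of Lemma D.1.

**The first condition.** Take a smooth $\chi$ equal to one on $\Omega$ and supported in $2\Omega$. Fix a unit vector $v\in\mathbb R^k$, and set
$$Y(z)=v+(\pi(z)-v)\frac1N\sum_{i=1}^N\chi(2^{-i}z),\qquad f_0(x)=g(x)Y(x/\delta),$$
for $x\in[-\frac12,\frac12)^d$.

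Since $\ell<s$, the $s$-th derivatives of the functions $(\pi-v)\chi(2^{-i}\cdot)$ are supported on disjoint annuli. Their squared $L^2$ norms are at most $C'2^{2i(\ell-\nu)}\le C'$. Hence
$$\lambda\|f_0\|_H^2\le C'\delta^d/N+O(\lambda).$$
On the balls $B(\delta x,2\theta\delta)$, we have $\big||f_0|-g\big|\le C'\theta$. The rest of $\{|f_0|\ne g\}$ lies well inside the region where $q=\tau$. By (19),
$$\mathcal E(w_0)\le\big(C'\theta^{d+2}+C'/N+C_N\tau\big)\delta^d+o(\delta^d),$$
with $C_N$ independent of $\tau$.

Choose $\theta$ small, then $N$ large, then $\tau$ small. This makes $\mathcal E(w_0)\le c_1e/2$. Since $\Pi f_0(0)\to g(0)\pi(0)$, we have $w_0\in\mathcal A_1$. Lemma D.1 completes the proof. $\square$

## E. Remaining Proofs

**Proof of Proposition 4.4.** Sum the Hessian condition over the directions $hv$, with $v$ in an orthonormal basis of $\mathbb R^k$:
$$a(k+a-2)P[|f|^{a-2}h^2]\le b(k+b-2)Q[|f|^{b-2}h^2].$$
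Write $\|u\|_a=(P|u|^a)^{1/a}$ and $\|u\|_b=(Q|u|^b)^{1/b}$. By Hölder's inequality, the left expectation is at least $\|f\|_a^{a-2}\|h\|_a^2$, and the right one is at most $\|f\|_b^{b-2}\|h\|_b^2$. Stationarity gives $a\|f\|_a^a=b\|f\|_b^b$. Therefore
$$\frac{\|f\|_a^2}{\|f\|_b^2}\ge\frac{k+a-2}{k+b-2}\cdot\frac{\|h\|_a^2}{\|h\|_b^2}.$$
Raising this to the power $a\alpha/2$ proves the bound.

For sharpness, let $V$ be the affine functions on $\mathbb R^k$. Let $P$ and $Q$ be uniform on the centered spheres of radii $\sqrt{k+a-2}$ and $\sqrt{k+b-2}$. Take $f(x)=tx$ with optimal amplitude $t$, which is stationary by symmetry.

In the Hessian in direction $Ax+v$, the cross terms vanish by parity and the terms in $v$ cancel. What remains is a positive multiple of $(a-b)\mathbb E\langle z,Az\rangle^2\le0$, with $z$ uniform on the unit sphere. Thus $f$ satisfies the hypotheses, and $I(f)/I(1)$ equals the stated constant. $\square$

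**Proof of Corollary 5.1.** Since $|\psi|^2\le2$,
$$L(w)\ge\tfrac\lambda2|w|^2-(2|w|^2+\varepsilon^2)^{a/2}.$$
As $a<2$, the initial sublevel set has radius polynomial in $n$, and $L$ is bounded below by minus a polynomial. On a ball containing the unit neighborhood of this set, the second and third derivatives of $L$ are bounded by some $\Lambda\ge1$ that is polynomial in $n$.

Use steps of length $\lambda/\Lambda$. A gradient step decreases $L$ by at least $\lambda^2/(2\Lambda)$. For an eigenvector step, choose the sign that makes the linear term nonpositive. The decrease is then at least $\lambda^3/(3\Lambda^2)$. The procedure therefore stops at a $\lambda$-critical point after polynomially many steps.

Gradient descent with a small constant step stays in a compact sublevel set. Since $L$ is analytic, it converges to a critical point (Absil et al., 2005). Modifying $L$ outside a larger ball makes its gradient globally Lipschitz without changing the iterates. For a step below the inverse Lipschitz constant, the starts that converge to a point with a negative Hessian eigenvalue have measure zero (Lee et al., 2019). The limit is thus almost surely $\lambda$-critical.

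In both cases Theorem 4.2 applies with $\lambda=o(n^{-1/2})$. $\square$
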